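# Best Insertion for the reoptimization of metric maximum tours: a short proof with a sharp error term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longest traveling salesman's tour on $n\ge 3$ nodes is given, and $k$ new nodes arrive. Ausiello, Escoffier, Monnot and Paschos proved that, if the distances are metric, inserting each new node at its best position gives a $(1-O(k)/\sqrt n)$-approximate tour. We give a much shorter proof, based on one exchange of edges averaged along an optimum tour. It yields the stronger ratio $n/(n+2k)\ge 1-2k/n$. We also show that the error term $2k/n$ is asymptotically exact for this heuristic when $k=o(n)$.

## 1 Introduction

The maximum traveling salesman problem (MaxTSP) asks for a longest tour in a complete weighted graph. In the metric case it is approximable within ratio $7/8$ [7, 8], but it has no polynomial time approximation scheme (PTAS) unless **P** = **NP** [10].

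In *reoptimization*, an optimum solution of a slightly different instance is part of the input. Archetti, Bertazzi and Speranza [1] studied the minimum TSP in this model. Ausiello, Escoffier, Monnot and Paschos [3] introduced the maximization problems MaxTSP+ and MaxTSP+$k$, in which one node or $k$ nodes are added to an optimally solved instance on $n$ nodes. For later work on node insertions see [9], and for surveys see [2, 4].

The central result of [3] on these problems is that, in the metric case, the Best Insertion rule is asymptotically optimum. The ratio obtained there is $1-O(1/\sqrt n)$ for one node [3, Theorem 4] and $1-O(k)/\sqrt n$ for $k$ nodes [3, Theorem 6]. The proof removes longer and longer segments around the new node from an optimum tour, which produces $\sqrt n$ nested sub-instances. It bounds the optimum of each one by interleaving the removed nodes into its best tour. A second recurrence then shows that some sub-instance has a small boundary term. We know of no shorter proof, although we have not been able to consult the full texts of [2, 4, 9] or of the journal version of [3].

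In this paper both theorems are proved without these sub-instances. Let $S$ be the sum of the distances from the new node to the old ones. Up to an error of a $1/n$ fraction of the old optimum, Best Insertion gains at least $2S/n$, while the optimum grows by at most $2S/n$. Subtracting the two bounds eliminates $S$ and gives the ratio $n/(n+2)$. Iterating gives $n/(n+2k)$, so that metric MaxTSP+$k$ has a PTAS for $k=o(n)$, where [3] required $k=o(\sqrt n)$. The other results of [3], on minimum tours, non-metric distances and deletions, are not considered here.

The first of the two bounds (Lemma 1) is the averaging step already used for inequality (8) of [3], and we repeat its proof. The contribution of this paper is the second bound (Lemma 2). The exchange behind it is the classical 2-opt move [5], in the form used to close a Hamiltonian path into a cycle in the proof of Dirac's theorem [6]. No external result is needed in any proof.

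Section 2 fixes the notation. Section 3 treats one insertion, then $k$ insertions, and finally the tightness of the analysis. Section 4 concludes.

## 2 Preliminaries

Throughout, $n\ge3$ and the instance is *metric*: the distances $d$ are nonnegative and symmetric, and satisfy the triangle inequality. We write $I_j$ for the instance induced by the nodes $v_1,\dots,v_j$, and $opt_j$ for the length of a longest tour of $I_j$. The length of a tour or path $T$ is $d(T)$. A tour of $I_j$ is *$\rho$-approximate* if its length is at least $\rho\cdot opt_j$.

**Definition 1 (MaxTSP+$k$).** *The input consists of $I_{n+k}$ and a longest tour $T_n^*$ of $I_n$. The goal is a longest tour of $I_{n+k}$. For $k=1$ the problem is written MaxTSP+.*

**Definition 2 (Best Insertion).** *Let $T$ be a tour and $v$ a node outside it. The* gain *of an edge $(x,y)$ of $T$ is*
$$d(v,x)+d(v,y)-d(x,y).$$
*Best Insertion places $v$ between the endpoints of an edge of maximum gain, with ties broken arbitrarily. Iterated Best Insertion does this for $v_{n+1},\dots,v_{n+k}$ in turn.*

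The new nodes may be numbered in any order, and the running time is $O(k(n+k))$. By the triangle inequality every gain is nonnegative, so *an insertion never shortens the tour*.

## 3 Reoptimizing metric maximum TSP under node insertions

The whole argument is in Section 3.1. Section 3.2 applies the same two lemmas repeatedly, and Section 3.3 provides matching instances.

### 3.1 Inserting one node

Write $v=v_{n+1}$ and $S=\sum_{i=1}^n d(v,v_i)$.

**Lemma 1.** *If Best Insertion of $v$ turns a tour $T_n$ of $I_n$ into $T_{n+1}$, then*
$$n\,d(T_{n+1})\ \ge\ (n-1)\,d(T_n)+2S. \tag{1}$$

*Proof.* Each node lies on two edges of $T_n$, so the $n$ gains add up to $2S-d(T_n)$. The largest gain, $d(T_{n+1})-d(T_n)$, is at least their average. □

**Lemma 2.** *In the metric case,*
$$n\,opt_{n+1}\ \le\ (n+1)\,opt_n+2S. \tag{2}$$

*Proof.* Let $(v,u_1,\dots,u_n)$ be a longest tour of $I_{n+1}$ and let $P$ be the path $(u_1,\dots,u_n)$, so that
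$$opt_{n+1}=d(P)+d(v,u_n)+d(v,u_1).$$
For $1\le i<n$, the sequence $(u_1,\dots,u_i,u_n,u_{n-1},\dots,u_{i+1})$ is a tour of $I_n$. Hence
$$d(P)+d(u_i,u_n)+d(u_{i+1},u_1)\ \le\ opt_n+d(u_i,u_{i+1}).$$
The triangle inequality gives $d(v,u_n)\le d(v,u_i)+d(u_i,u_n)$ and $d(v,u_1)\le d(v,u_{i+1})+d(u_{i+1},u_1)$. Therefore
$$opt_{n+1}\ \le\ opt_n+d(u_i,u_{i+1})+d(v,u_i)+d(v,u_{i+1}). \tag{3}$$
With $u_{n+1}=u_1$, inequality (3) also holds for $i=n$, because $d(P)\le opt_n$.

Now add up (3) for $i=1,\dots,n$. The terms $d(u_i,u_{i+1})$ form a tour of $I_n$, so they contribute at most $opt_n$. The distances from $v$ contribute $2S$. □

**Theorem 1.** *For metric MaxTSP+, Best Insertion is $\frac{n}{n+2}$-approximate.*

*Proof.* Let $T$ be the tour obtained from $T_n^*$. Subtracting (1), with $T_n=T_n^*$, from (2) gives
$$n\,\bigl(opt_{n+1}-d(T)\bigr)\ \le\ 2\,opt_n\ \le\ 2\,d(T).\qquad\square$$

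Since $n/(n+2)\ge 1-2/n$, this contains Theorem 4 of [3].

### 3.2 Inserting $k$ nodes

Lemma 1 does not require the initial tour to be optimum, so the subtraction can be repeated at each step.

**Theorem 2.** *In the metric case, let $T_n$ be a $\rho$-approximate tour of $I_n$, where $0<\rho\le1$. Iterated Best Insertion turns $T_n$ into a $\rho\,\frac{n}{n+2k}$-approximate tour of $I_{n+k}$. In particular, it is $\frac{n}{n+2k}$-approximate for metric MaxTSP+$k$.*

*Proof.* Let $T_j$ be the tour built on $I_j$. Put $g_j=opt_j-d(T_j)$ and $A=d(T_{n+k})$, and recall that $d(T_j)\le A$. For $n\le j<n+k$, apply both lemmas with $j$ in place of $n$ and subtract:
$$j\,g_{j+1}\ \le\ (j+1)\,g_j+2\,d(T_j)\ \le\ (j+1)\,g_j+2A.$$
After division by $j(j+1)$, this reads
$$\frac{g_{j+1}+2A}{j+1}\ \le\ \frac{g_j+2A}{j}.$$
Chaining these inequalities, we get $n\,g_{n+k}\le (n+k)\,g_n+2kA$. Since $g_n\le(1/\rho-1)\,d(T_n)\le(1/\rho-1)A$, it follows that
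$$n\,opt_{n+k}\ =\ nA+n\,g_{n+k}\ \le\ \Bigl(\frac{n+k}{\rho}+k\Bigr)A\ \le\ \frac{n+2k}{\rho}\,A.\qquad\square$$

This contains Lemma 2 and Theorem 6 of [3]. The next statement contains Corollaries 1 and 2 of [3].

**Corollary 1.** *For any fixed function $f(n)=o(n)$, metric MaxTSP+$k$ restricted to $k\le f(n)$ has a PTAS.*

*Proof.* Given $\varepsilon>0$, choose $n_0$ such that $2f(n)\le\varepsilon n$ for all $n\ge n_0$. If $n\ge n_0$, Iterated Best Insertion is $(1-\varepsilon)$-approximate by Theorem 2. Otherwise $n+k$ is bounded by a constant, and all tours can be enumerated. □

### 3.3 Tightness of the bound

By Theorem 2, the relative error on metric MaxTSP+$k$ is at most $2k/(n+2k)$. The following instances show that it can reach $2k/(n+7k)$. Both quantities are $(2+o(1))\,k/n$ when $k=o(n)$.

**Proposition 1.** *For all $k\ge1$ and $n\ge 6k$, there is a metric instance of MaxTSP+$k$, with distances 1 and 2, on which Iterated Best Insertion has ratio at most $\frac{n+5k}{n+7k}$, however ties are broken.*

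*Proof.* Choose $2k$ disjoint triples $\{a_j,p_j,q_j\}$, $1\le j\le 2k$, among the old nodes. Give length 2 to the edges inside each triple, and to the edges $(v_{n+i},a_{2i-1})$ and $(v_{n+i},a_{2i})$ for $1\le i\le k$. Give length 1 to all other edges. Any such distances are metric.

A tour of $I_n$ uses at most two edges inside each triple, so $opt_n\le n+4k$. Equality holds for a tour $T_n^*$ that contains all the paths $(p_j,a_j,q_j)$, and we take this tour as input.

We show by induction on $i$ that, just before $v_{n+i}$ is inserted, every $a_j$ with $j\ge 2i-1$ still lies between $p_j$ and $q_j$. This is true for $i=1$. If it is true for $i$, the gains for $v_{n+i}$ are:

- $2+1-2=1$ on the edges at $a_{2i-1}$ or $a_{2i}$;
- $1+1-2=0$ on the edges at $a_j$ with $j>2i$;
- at most $1+1-1=1$ on every other edge.

So the insertion gains exactly 1 and leaves the edges at $a_j$, $j>2i$, untouched. This completes the induction, and the final tour has length $n+5k$.

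On the other hand, the $k$ paths
$$(q_{2i-1},\,p_{2i-1},\,a_{2i-1},\,v_{n+i},\,a_{2i},\,p_{2i},\,q_{2i}),\qquad 1\le i\le k,$$
are disjoint, and each has six edges of length 2. Any tour containing them has length at least $(n+k)+6k$. □

## 4 Conclusion

For metric MaxTSP, a new node raises the optimum by at most twice its average distance to the old nodes, plus $opt_n/n$. Best Insertion recovers twice this average distance, minus at most $opt_n/n$. These two facts prove that the rule is asymptotically optimum, and they determine its worst-case relative error, $(2+o(1))\,k/n$, for $k=o(n)$. When $k$ is proportional to $n$, the bounds of Theorem 2 and Proposition 1 differ, and we leave the exact ratio in that range open.
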